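# A superlinearly convergent extragradient method for subanalytic variational inequalities with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extragradient method with an extrapolation step is proposed for variational inequalities in $\mathbb R^n$ whose mapping is continuous and whose dual variational inequality is solvable. It uses only values of the mapping and projections, and its whole sequence of iterates converges to a solution. If the graph of the mapping is also subanalytic, for instance semialgebraic, then the distance to the limit after $N$ evaluations is at most $\exp(-\rho^N)$ for all large $N$, with a problem-dependent $\rho>1$. No monotonicity, Lipschitz continuity, differentiability, nonsingularity or isolatedness of solutions is assumed. The estimate is asymptotic and refers to exact arithmetic. For deterministic methods we show that subanalyticity cannot be dropped and that $\rho$ cannot be made independent of the problem.

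**Key words.** Variational inequality, dual solution, extragradient method, subanalytic mapping, superlinear convergence.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for $x\in C$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

In place of monotonicity we assume that the dual variational inequality has a solution, that is, some $z\in C$ satisfies

$$\langle F(y),y-z\rangle\ge0,\quad\forall\,y\in C.\tag{1.2}$$

The extragradient method [10] was designed for monotone Lipschitz mappings, and a linesearch removes the Lipschitz condition [9]. Under (1.2) alone, Ye and He [22] obtained convergence of the whole sequence by projecting onto a growing intersection of halfspaces; see [3] for set-valued mappings. Lei and He [11, Theorem 3.1] reached the same conclusion using only the farthest stored halfspace at each step. Their theorem gives no rate, and their method can be sublinear even for a polynomial mapping (Example 4.1).

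Some rates are known under (1.2). Linear convergence holds under an error bound [21]. For Lipschitz mappings on bounded sets, Anagnostides, Farina, Sandholm and Zhang [1] satisfy (1.1) up to an error $\varepsilon$ in time polynomial in $n$ and $\log(1/\varepsilon)$; see [18] for a resolvent-based method for inclusions. Superlinear convergence is usually derived from smoothness or semismoothness, together with nonsingularity or a local error bound [6, 7, 20]. Degenerate solutions have been handled for special structures, such as sufficient linear complementarity problems [19] and polynomial or analytic equations [8, 12, 14].

In this paper we add an extrapolation step to the method of [11]. The new method keeps the conclusion of [11, Theorem 3.1] under the same assumptions. If the problem is also subanalytic, as both test problems of [11] are, the iterates come within distance $\varepsilon$ of their limit after

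$$O(\log\log(1/\varepsilon))$$

evaluations and projections. To our knowledge, no superlinear rate was known for this class. Section 4 shows that no deterministic method has a better dependence on $\varepsilon$.

Several ingredients are borrowed. The extragradient part and its analysis are those of [11]. We follow a regularization path of Robinson's normal map [16] with a generic center, an idea from probability-one homotopies [4]. Extrapolation in a fractional power of the path parameter is the principle of the power series endgame [14] and of [19]. Our contribution has three parts. We show that this principle gives order greater than one for nonsmooth subanalytic problems, using function values only. We show that its unknown parameters are eventually found. Finally, we show that unsuccessful attempts do not destroy convergence, even when $F$ is merely continuous.

We give no useful bound on the time at which the fast phase begins. The search for its starting data may take time exponential in $n$ or worse, so our result does not replace the non-asymptotic bound of [1].

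## 2. Preliminaries

We write $B(b,\delta)$ for the open ball, $\Pi_C$ for the projection onto $C$, and $r(x):=x-\Pi_C(x-F(x))$ for the natural residual. A point $z\in C$ satisfying (1.2) is called a *dual solution*.

**Definition 2.1.** $\mathrm{VI}(F,C)$ is *subanalytic* if $\{(x,F(x)):x\in C\}$ is a subanalytic subset of $\mathbb R^{2n}$.

This covers semialgebraic problems. It also covers analytic mappings on sets given by finitely many analytic inequalities, and continuous mappings built from these by maxima, minima and roots.

**Example 2.1.** Let $C=\mathbb R^2$ and $F(x)=\|x\|^2\,\big|1-\|x\|^2\big|^{1/2}(-x_2,x_1)$. The problem is subanalytic, and the origin is a dual solution with $F'(0)=0$. The other solutions form the unit circle, where $F$ is not locally Lipschitz.

The first lemma is standard [7].

**Lemma 2.1.** The projection is nonexpansive, and $\langle u-\Pi_C(u),v-\Pi_C(u)\rangle\le0$ for $u\in\mathbb R^n$ and $v\in C$. For $x\in C$ one has $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$, and $r(x)=0$ if and only if $x$ solves $\mathrm{VI}(F,C)$.

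For a center $c\in\mathbb R^n$ and $\tau>0$, define the regularized normal map

$$G_{c,\tau}(u):=F(\Pi_C(u))+\tau(\Pi_C(u)-c)+u-\Pi_C(u),\qquad u\in\mathbb R^n.$$

**Lemma 2.2.** Let $u\in\mathbb R^n$ and $y=\Pi_C(u)$.

(a) $\langle F(y)+\tau(y-c)-G_{c,\tau}(u),v-y\rangle\ge0$ for all $v\in C$.

(b) If $z\in C$ and $\langle F(y),y-z\rangle\ge0$, then $\|y-z\|\le\|c-z\|+\|G_{c,\tau}(u)\|/\tau$.

(c) If a dual solution exists, then $G_{c,\tau}$ has a zero.

*Proof.* The first vector in (a) equals $y-u$, so Lemma 2.1 applies. Taking $v=z$ in (a) gives

$$\tau\|y-z\|^2\le\langle\tau(z-c)-G_{c,\tau}(u),z-y\rangle,$$

which proves (b).

For (c), let $z$ be a dual solution. The variational inequality for $F+\tau(\cdot-c)$ on the compact convex set $\{v\in C:\|v-z\|\le\|c-z\|+1\}$ has a solution $y$ [7]. Testing it with $z$ gives $\|y-z\|\le\|c-z\|$, as above. The ball constraint is therefore inactive, and by convexity $y$ solves the same inequality on $C$. Hence $u:=y-F(y)-\tau(y-c)$ satisfies $\Pi_C(u)=y$ and $G_{c,\tau}(u)=0$. □

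**Definition 2.2.** Let $0<\kappa\le1$. A zero $u^*$ of $G:\mathbb R^n\to\mathbb R^n$ is *$\kappa$-regular* if $G$ is $C^1$ on $B(u^*,\kappa)$, the matrix $J=G'(u^*)$ is invertible, and

$$\|J\|\le1/\kappa,\qquad\|J^{-1}\|\le1/\kappa,\qquad\|G'(u)-J\|\le\|u-u^*\|/\kappa\quad\text{on }B(u^*,\kappa).$$

A $\kappa$-regular zero is also $\kappa'$-regular for $0<\kappa'\le\kappa$.

For $h>0$, let $A$ be the matrix with columns $(G(u+he_i)-G(u))/h$. The finite-difference Newton step is $\mathcal N_G(u,h):=u-A^{-1}G(u)$. If $A$ is singular, we set $\mathcal N_G(u,h):=u$. The next two estimates are classical, and we record the constants that we need.

**Lemma 2.3.** Let $u^*$ be a $\kappa$-regular zero of $G$. If $\|u-u^*\|\le h$ and $25nh\le\kappa^4$, then

$$\|G(u)\|\le2h/\kappa,\qquad\|\mathcal N_G(u,h)-u^*\|\le h^{3/2}.$$

*Proof.* Note that $2h<\kappa$. Integrating $G'$ gives $\|G(u)-J(u-u^*)\|\le h^2/(2\kappa)$, and the first bound follows.

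The $i$th column of $A-J$ is the mean of $(G'(u+\theta he_i)-J)e_i$ over $\theta\in[0,1]$. Hence $\|A-J\|\le2\sqrt n\,h/\kappa\le\kappa/2$, so $A$ is invertible and $\|A^{-1}\|\le2/\kappa$. Therefore

$$\|\mathcal N_G(u,h)-u^*\|=\|A^{-1}(A(u-u^*)-G(u))\|\le\frac2\kappa\Big(\frac{2\sqrt n\,h^2}\kappa+\frac{h^2}{2\kappa}\Big)\le\frac{5\sqrt n\,h^2}{\kappa^2}\le h^{3/2}.\qquad\square$$

**Lemma 2.4.** Let $M\ge2$, $0<s\le1/4$ and $t_i=s+is^M$ for $i=0,\dots,M-1$. Let $\varphi:(0,2s)\to\mathbb R^n$ be $C^M$ with $\|\varphi^{(M)}\|\le\beta$. If a polynomial $P$ of degree less than $M$ satisfies $\|P(t_i)-\varphi(t_i)\|\le s^{M^2}$ for all $i$, then

$$\|P(t)-\varphi(t)\|\le(2\beta+M2^M)s^M,\qquad\forall\,t\in(0,2s).$$

*Proof.* All nodes lie in $(0,2s)$. Apply the interpolation remainder formula to $\langle\varphi,e\rangle$ for unit vectors $e$. It shows that the exact interpolant differs from $\varphi$ by at most $\beta(2s)^M/M!\le2\beta s^M$.

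Each Lagrange basis polynomial is bounded on $(0,2s)$ by $(2s/s^M)^{M-1}$. Thus $P$ differs from the exact interpolant by at most $M2^{M-1}s^{M^2-(M-1)^2}\le M2^Ms^M$. □

We call a set *definable* if it is globally subanalytic, and a mapping definable if its graph is. "Null" refers to Lebesgue measure. We use the following known facts.

**Lemma 2.5.**

(a) Semialgebraic sets and bounded subanalytic sets are definable. So is every set described from definable sets by a first-order formula. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

(b) A definable mapping on an open set $U$ is $C^2$ on a definable open set $U'\subset U$ with $U\setminus U'$ null. A definable mapping from a subset of $\mathbb R^p$ into $\mathbb R^p$ sends definable null sets to null sets.

(c) Let $f:W\times(0,1)\to\mathbb R$ be definable. There are integers $q,L\ge1$ such that, for every $c\in W$,

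$$f(c,t^q)=t^eg(t)\quad\text{for all small }t>0.$$

Here $e$ is an integer with $|e|<L$, the function $g$ is analytic near $0$, and either $g(0)\ne0$ or $g\equiv0$. Both $e$ and $g$ may depend on $c$. In particular, if $f(c,\tau)>0$ for all small $\tau$, then $f(c,\tau)>\tau^L$ for all small $\tau$.

For (a) and (b), see [5]. Part (c) is Puiseux's theorem with parameters [15]. In this form it follows from the preparation theorem for subanalytic functions [13], which uses finitely many cells and hence finitely many rational exponents.

## 3. Main Results

We first describe the extrapolation procedure. It tries to follow a curve of zeros of $G_{c,t^d}$ while the parameter $t$ is repeatedly squared.

**Procedure** $\mathrm{Run}(c,u,d,s)$. The data are $c,u\in\mathbb R^n$, an integer $d\ge2$ and $s\in(0,1/4]$. Put $M=d^2$ and $s_l=s^{2^l}$, and let $P_0$ be the constant polynomial $u$. For $l=0,1,\dots$ do the following.

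(a) For $i=0,\dots,M-1$, let $t_i=s_l+is_l^M$ and $G=G_{c,t_i^d}$. Starting from $v=P_l(t_i)$ and $h=s_l^{M/3}$, perform $M$ times the update

$$(v,h)\leftarrow(\mathcal N_G(v,h),\,h^{3/2}),$$

and call the resulting vector $v_i$. Let $P_{l+1}$ be the polynomial of degree less than $M$ with $P_{l+1}(t_i)=v_i$ for all $i$.

(b) Put $u^l=P_{l+1}(s_l)$ and $w^l=\Pi_C(u^l)$. *Accept* $w^l$ if

$$\|G_{c,s_l^d}(u^l)\|\le s_l^{d+1}\qquad\text{and, when }l\ge1,\qquad\|w^l-w^{l-1}\|\le\sqrt{s_{l-1}}.\tag{3.1}$$

Otherwise end the run.

A run is *endless* if all its points are accepted.

**Algorithm 1.**

*Step 0.* Choose $\sigma,\gamma\in(0,1)$ and $x^0\in C$. Set $Y=\emptyset$ and $k=0$.

*Step 1.* If $r(x^k)=0$, stop. Otherwise let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\langle F(x^k)-F(x^k-\eta r(x^k)),r(x^k)\rangle\le\sigma\|r(x^k)\|^2,$$

and add $y^k=x^k-\eta_kr(x^k)$ to $Y$.

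*Step 2.* Choose an integer $m\ge2$ and a triple $(c,u,d)$ by one of the two rules below. Execute $\mathrm{Run}(c,u,d,2^{-m})$. If its first point $w^0$ is accepted, add $w^0$ to $Y$.

*Step 3.* If the run ends, let $p^k$ attain

$$\Delta_k:=\max\left\{\frac{\langle F(y),x^k-y\rangle}{\|F(y)\|}:\ y\in Y,\ F(y)\ne0\right\},$$

and put $x^{k+1}=\Pi_C\big(x^k-\Delta_kF(p^k)/\|F(p^k)\|\big)$. Increase $k$ by one and go to Step 1.

*Deterministic rule.* Group the indices $k$ into consecutive rounds $m=2,3,\dots$. Let $b$ be the point $x^k$ at the start of round $m$, and let $\Gamma=b+2^{-m^3}n^{-1/2}\mathbb Z^n$. The round uses, one for each $k$, the finitely many triples with

$$c\in\Gamma\cap B(b,1/m),\qquad u\in\Gamma\cap B(b,m),\qquad2\le d\le m.$$

*Random rule.* Put $m=2+\lfloor\sqrt{\log_2(k+1)}\rfloor$ and $b=x^k$. Draw $c$, $u$ and $d$ independently and uniformly from $B(b,1/m)$, $B(b,m)$ and $\{2,\dots,m\}$.

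The *iterates* of Algorithm 1 are all the points $x^k$ and all the accepted points, in the order in which they are produced.

**Remark 3.1.** The linesearch is finite because $F$ is continuous. By Lemma 2.1,

$$\langle F(y^k),x^k-y^k\rangle\ge\eta_k(1-\sigma)\|r(x^k)\|^2>0,\tag{3.2}$$

so Step 3 is well defined and $\Delta_k>0$. Each step of a run requires $d^4(n+1)+1$ evaluations of $F$, equally many projections, $d^4$ linear systems of order $n$, and one interpolation.

The first lemma is the argument of [11]. We include it to show that the extra points in $Y$ do no harm.

**Lemma 3.1.** Let $z$ be a dual solution. Every generated $x^k$ satisfies $\|x^k-z\|\le\|x^0-z\|$. If infinitely many $x^k$ are generated, they converge to a solution $\bar x$, and $\langle F(y),y-\bar x\rangle\ge0$ for every $y$ ever added to $Y$.

*Proof.* Let $T$ be the set of $x\in C$ with $\langle F(y),y-x\rangle\ge0$ for every $y$ ever added to $Y$. Then $z\in T$. For $x\in T$ we have $\langle F(p^k),x^k-x\rangle\ge\Delta_k\|F(p^k)\|$, and hence

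$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2-\Delta_k^2.\tag{3.3}$$

This proves the first claim.

Suppose that the sequence is infinite. It is bounded, and $\Delta_k\to0$. By the definition of $\Delta_k$, any cluster point $\bar x$ lies in $T$. Then (3.3) with $x=\bar x$ gives $x^k\to\bar x$.

The sequence $\{F(y^k)\}$ is bounded, so (3.2) yields $\eta_k\|r(x^k)\|^2\to0$. If $r(\bar x)\ne0$, then $\eta_k\to0$, and for large $k$ the stepsize $\eta_k/\gamma$ was rejected:

$$\langle F(x^k)-F(x^k-\gamma^{-1}\eta_kr(x^k)),r(x^k)\rangle>\sigma\|r(x^k)\|^2.$$

Passing to the limit gives $0\ge\sigma\|r(\bar x)\|^2$, a contradiction. □

Next we show that every small ball contains many centers whose regularization path is smooth and degenerates at most polynomially.

**Lemma 3.2.** Let $\mathrm{VI}(F,C)$ be subanalytic, let $z$ be a dual solution, and let $R\ge0$ and $W=B(z,R+1)$. There are integers $d\ge16$ and $K\ge1$, and a bounded definable mapping $(c,t)\mapsto\varphi_c(t)$ from $W\times(0,1)$ into $\mathbb R^n$, with the following property.

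Put $M=d^2$. For $\lambda\in(0,1)$, call $c\in W$ *$\lambda$-good* if

(G1) $\varphi_c$ is $C^M$ on $(0,\lambda)$, with $\|\varphi_c'\|\le1/\lambda$ and $\|\varphi_c^{(M)}\|\le1/\lambda$ there;

(G2) $\varphi_c(t)$ is a $t^{M/16}$-regular zero of $G_{c,t^d}$ for every $t\in(0,\lambda)$.

Then, for all sufficiently small $\delta>0$, every ball $B(b,\delta)$ with $\|b-z\|\le R$ contains a ball of radius $\delta^K$ consisting of $\delta^K$-good points.

*Proof.* Let $c\in W$ and $\tau\in(0,1)$. By Lemma 2.2, $G_{c,\tau}$ has zeros. For each zero $u$, the point $y=\Pi_C(u)$ satisfies $\|y-z\|\le R+1$ and $u=y-F(y)-\tau(y-c)$. Hence one open ball $U$ contains all these zeros, together with the unit balls around them.

Choose a closed ball $B'$ containing $\Pi_C(U)$. The graph of $F$ over $C\cap B'$ is compact and subanalytic, and $\Pi_C=\Pi_{C\cap B'}$ on $U$. Thus $\Pi_C$ and $F\circ\Pi_C$ are definable on $U$. By Lemma 2.5(b), both are $C^2$ on a definable open set $U'$ with $U\setminus U'$ null.

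We first show that the zeros are regular for almost every center. On $U\times(0,1)$ define

$$\Theta(u,\tau)=\Big(\Pi_C(u)+\frac{F(\Pi_C(u))+u-\Pi_C(u)}\tau,\ \tau\Big).$$

Then $G_{c,\tau}(u)=0$ if and only if $\Theta(u,\tau)=(c,\tau)$. For $u\in U'$, the matrix $\Theta'(u,\tau)$ is singular if and only if $G_{c,\tau}'(u)$ is singular.

Let $\Sigma$ be the image under $\Theta$ of the set where either $u\notin U'$, or $u\in U'$ and $\Theta'(u,\tau)$ is singular. It is definable, and it is null by Lemma 2.5(b) and Sard's theorem. By Fubini's theorem, for almost every $c\in W$ the set $\{\tau:(c,\tau)\in\Sigma\}$ is null, and hence finite by Lemma 2.5(a). Call such $c$ *generic*. For generic $c$ and all small $\tau$, every zero of $G_{c,\tau}$ lies in $U'$ and has a nonsingular Jacobian. It is therefore $\kappa$-regular for some $\kappa>0$.

Now choose a definable selection $u(c,\tau)$ of the zeros. Let $\kappa(c,\tau)$ be the supremum of those $\kappa$ for which $u(c,\tau)$ is $\kappa$-regular, with $\sup\emptyset=0$. Regularity is a first-order condition, so this function is definable.

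Apply Lemma 2.5(c) to $\kappa$ and to the components of the bounded mapping $u$. We obtain integers $q,L\ge1$, independent of $c$, such that for every generic $c$:

- $u(c,\tau)$ is $\tau^L$-regular for all small $\tau$;
- $t\mapsto u(c,t^q)$ agrees for small $t>0$ with a mapping that is analytic near $0$.

Set $d=16qL$ and $\varphi_c(t)=u(c,t^d)$. Since $q$ divides $d$ and $dL\le M/16$, every generic $c$ is $\lambda$-good for some $\lambda$.

It remains to make this uniform. A $\lambda$-good point is $\lambda'$-good for all $\lambda'\in(0,\lambda)$. The function $\Lambda(c):=\sup\{\lambda:c\text{ is }\lambda\text{-good}\}$ is definable and positive almost everywhere. By Lemma 2.5(b), it is continuous on an open subset of $W$ of full measure. Hence every ball in $W$ contains, for some $\lambda>0$, a ball of radius $\lambda$ consisting of $\lambda$-good points.

For $\delta\in(0,1)$, let $f(\delta)$ be the supremum of those $\lambda\in(0,1)$ for which every $B(b,\delta)$ with $\|b-z\|\le R$ contains such a ball. By compactness, there are finitely many balls of radius $\delta/2$ in $W$ such that each of these balls $B(b,\delta)$ contains one of them. Thus $f(\delta)>0$. Since $f$ is definable, Lemma 2.5(c) gives $K$ with $f(\delta)>\delta^K$ for all small $\delta$. □

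**Lemma 3.3.** In the setting of Lemma 3.2, there is $\bar s\in(0,1/4]$, depending only on $n$ and $d$, with the following property. If $c$ is $\lambda$-good, $0<s\le\min\{\bar s,\lambda^4\}$ and $\|u-\varphi_c(s)\|\le s^M$, then $\mathrm{Run}(c,u,d,s)$ is endless.

*Proof.* Choose $\bar s$ so that the following inequalities hold for all $t\in(0,\bar s]$:

$$2t\le t^{1/4},\qquad t^M+Mt^{M-1/4}\le t^{M/3},\qquad25nt^{M/3}\le t^{M/4},\tag{3.4}$$

$$(2t^{-1/4}+M2^M)t^M\le t^{2M/3},\qquad2t^{M^2-M/16}\le t^{d+1},\qquad t^{3/4}+2t^{M^2}\le t^{1/2}.\tag{3.5}$$

Write $\varphi=\varphi_c$. For every $l$ we have $2s_l\le\lambda$ and $1/\lambda\le s_l^{-1/4}$. We prove by induction that

$$\|P_l(t_i)-\varphi(t_i)\|\le s_l^{M/3}\quad\text{at the nodes }t_i=s_l+is_l^M.\tag{3.6}$$

For $l=0$, (G1) bounds the left side by $s^M+Ms^{M-1/4}$, and (3.4) applies.

Assume (3.6) for some $l$. Since $t_i\ge s_l$, condition (G2) shows that $\varphi(t_i)$ is a $\kappa$-regular zero of $G_{c,t_i^d}$ with $\kappa=s_l^{M/16}$. By (3.4), every $h\le s_l^{M/3}$ satisfies $25nh\le\kappa^4$. Lemma 2.3 therefore applies to each of the $M$ Newton steps. Since $(3/2)^M\ge3M$, we obtain

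$$\|P_{l+1}(t_i)-\varphi(t_i)\|\le s_l^{(M/3)(3/2)^M}\le s_l^{M^2}.\tag{3.7}$$

Lemma 2.4 and (3.5) now give

$$\|P_{l+1}(t)-\varphi(t)\|\le(2s_l^{-1/4}+M2^M)s_l^M\le s_l^{2M/3}=s_{l+1}^{M/3},\qquad t\in(0,2s_l).$$

The nodes of the next step lie in this interval, so (3.6) holds for $l+1$.

Finally we check (3.1). By (3.7) with $i=0$, we have $\|u^l-\varphi(s_l)\|\le s_l^{M^2}$ for all $l$. Lemma 2.3 and (3.5) yield

$$\|G_{c,s_l^d}(u^l)\|\le2s_l^{M^2-M/16}\le s_l^{d+1}.$$

By (G1), (3.5) and the nonexpansiveness of $\Pi_C$,

$$\|w^{l+1}-w^l\|\le\|\varphi(s_{l+1})-\varphi(s_l)\|+2s_l^{M^2}\le s_l^{3/4}+2s_l^{M^2}\le\sqrt{s_l}.$$

Hence every point is accepted. □

We can now prove the main result.

**Theorem 3.1.** Let $C\subset\mathbb R^n$ be closed and convex, let $F:C\to\mathbb R^n$ be continuous, and suppose that a dual solution exists.

(i) With either rule, and for every outcome of the random draws, Algorithm 1 either stops at a solution or its whole sequence of iterates converges to a solution $x^*$.

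(ii) Suppose in addition that $\mathrm{VI}(F,C)$ is subanalytic. With the deterministic rule, and almost surely with the random rule, Algorithm 1 either stops at a solution or enters an endless run. In the latter case

$$\|w^l-x^*\|\le2\cdot2^{-2^l},\qquad l=0,1,\dots,\tag{3.8}$$

and all steps of this run use the same number of evaluations and projections. Consequently there is $\rho>1$ such that, for all large $N$, the latest iterate after $N$ evaluations of $F$ is within $\exp(-\rho^N)$ of $x^*$. The number $\rho$ may depend on the problem, the initial data and the draws.

*Proof.* (i) By (3.1) and $s\le1/4$, the accepted points of any run satisfy

$$\|w^{l'}-w^l\|\le\sum_{j\ge l}\sqrt{s_j}\le2\sqrt{s_l}\le2\cdot2^{-2^l},\qquad l'\ge l.\tag{3.9}$$

Suppose first that some run is endless. Its points converge to some $x^*\in C$, and (3.8) holds. In Lemma 2.2(a) take $u=u^l$ and $\tau=s_l^d$, and let $l\to\infty$. By (3.1) and the continuity of $F$, the limit $x^*$ solves (1.1).

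Suppose next that every run ends and the algorithm does not stop. By Lemma 3.1, $x^k$ converges to a solution $\bar x$. Under either rule, $m\to\infty$ and $b\to\bar x$ as $k\to\infty$. Hence the data of the $k$th run satisfy $c\to\bar x$ and $s\to0$.

If the $k$th run has accepted points, then its first point $w^0$ belongs to $Y$. Lemma 3.1 gives $\langle F(w^0),w^0-\bar x\rangle\ge0$. We may therefore apply Lemma 2.2(b) with $\bar x$ in place of $z$, although $\bar x$ need not be a dual solution. Together with (3.1) and (3.9), it shows that every accepted point of this run satisfies

$$\|w^l-\bar x\|\le\|c-\bar x\|+s+2\sqrt s.$$

The right side tends to zero as $k\to\infty$. Thus the whole sequence of iterates converges to $\bar x$.

(ii) Let $z$ be a dual solution. Apply Lemma 3.2 with $R=\|x^0-z\|$, and denote the resulting integer $d$ by $d_*$, so that $M=d_*^2$. By Lemma 3.1, every point $b$ used in either rule satisfies $\|b-z\|\le R$.

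Put $\lambda=m^{-K}$ and $s=2^{-m}$. There is $m_0$ such that the following hold for all $m\ge m_0$ and all such $b$:

- $d_*\le m$, $\ s\le\min\{\bar s,\lambda^4\}$, and $2^{-m^3}\le\min\{\lambda,s^M\}$;
- $B(b,1/m)$ contains a ball $E$ of radius $\lambda$ consisting of $\lambda$-good points;
- $B(\varphi_c(s),s^M)\subset B(b,m)$ for all $c\in E$, because $\varphi$ is bounded.

By Lemma 3.3, the run is endless whenever

$$d=d_*,\qquad c\in E,\qquad u\in B(\varphi_c(s),s^M).\tag{3.10}$$

Under the deterministic rule, every point of $\mathbb R^n$ is within $2^{-m^3}/2$ of $\Gamma$. Hence round $m_0$ contains a triple satisfying (3.10), and the algorithm stops or enters an endless run no later than in that round.

Under the random rule, condition on the past and on reaching Step 2 with index $k$. For $m\ge m_0$, the probability of (3.10) is at least

$$\frac1m\,(\lambda m)^n\Big(\frac{s^M}m\Big)^n=m^{-1-Kn}\,2^{-mMn}.$$

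Since $m=O(\sqrt{\log k})$, this is at least $1/k$ for all $k$ beyond a nonrandom index $k_0\ge2$. The probability that infinitely many runs end is therefore at most $\prod_{k\ge k_0}(1-1/k)=0$.

The bound (3.8) was proved in (i). Suppose that the endless run starts after $N_0$ evaluations and uses $\nu=d^4(n+1)+1$ evaluations per step. After $N$ evaluations, with $N$ large, its latest point has index $l\ge(N-N_0)/\nu-2$. By (3.8), any $\rho\in(1,2^{1/\nu})$ has the required property. □

## 4. Examples

We report no numerical experiments. The examples below compare Theorem 3.1 with [11] and show in what sense it is sharp.

**Example 4.1.** Let $C=[-1,1]$ and $F(x)=x^2$, the one-dimensional form of the first test problem in [11]. The solutions are $-1$ and $0$, and $-1$ is a dual solution. From $x^0=1/2$, the method of [11] produces

$$x^{k+1}=x^k-\eta_k(x^k)^2,\qquad0<\eta_k\le1.$$

Hence $1/x^{k+1}\le1/x^k+2$, and the distance from $x^k$ to the solution set is at least $1/(2k+2)$. The problem is semialgebraic, so Theorem 3.1(ii) applies to it.

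In the next two examples, a *deterministic method* is any rule that chooses $x_k\in C$ from the values $F(x_1),\dots,F(x_{k-1})$. Reported approximations can be included among these points by at most doubling the number of evaluations. The mappings constructed are strongly monotone and Lipschitz, so their zero is the only solution and is a dual solution.

**Example 4.2** (Subanalyticity cannot be dropped). This is the usual argument for the optimality of bisection; compare [17]. Fix a deterministic method. Let $C=[a_0,b_0]=[0,1]$, $F(0)=-1$ and $F(1)=1$.

Given $x_k$, let $[a_k,b_k]$ be the second or the fourth fifth of $[a_{k-1},b_{k-1}]$, whichever is farther from $x_k$. Put $F(a_k)=-5^{-k}$ and $F(b_k)=5^{-k}$, and let $F$ be affine on $[a_{k-1},a_k]$ and on $[b_k,b_{k-1}]$. This determines $F(x_k)$.

The intervals shrink to a point $z$, and we set $F(z)=0$. Then $F$ is continuous, all its slopes lie in $[4/3,4]$, and $|x_k-z|\ge5^{-k}/2$ for every $k$. The method therefore does not converge superlinearly.

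**Example 4.3** (The order must depend on the problem). *For every $\rho>1$ there is $A>0$ with the following property. For every deterministic method there is a subanalytic problem on $C=[-1/4,1/4]$, with $4/5\le F'\le4/3$, whose solution $z$ satisfies*

$$|x_k-z|\ge\tfrac12\exp(-A\rho^k),\qquad\forall\,k\ge1.\tag{4.1}$$

We perturb the problem without changing earlier answers, as in the classical bounds on the order of root-finding methods [2].

Fix an odd integer $q>\rho/(\rho-1)^2$, so that

$$\theta:=1-\frac1\rho-\frac1{q(\rho-1)}>0.$$

On real power series use the submultiplicative norm $\|\sum a_it^i\|=\sum|a_i|2^i$. Consider series of the form

$$\psi(t)=a_0+\sum_{i\ge q}a_it^i,\qquad\|\psi\|\le1/4.$$

The function $v\mapsto v+\psi(v^{1/q})$ on $[-1,1]$ has derivative in $[3/4,5/4]$, and its range contains $C$. Let $F_\psi$ be its inverse, restricted to $C$. The zero of $F_\psi$ is $\psi(0)$. Its graph is the part over $C$ of the compact analytic arc $\{(t^q+\psi(t),t^q):|t|\le1\}$, so it is subanalytic.

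Put $\delta_k=\exp(-A\rho^k)$ and $e_k=(\delta_k/2)^{1/q}$ for $k\ge0$. Choose $A$ so large that, for all $k\ge1$,

$$\delta_{k+1}\le\delta_k/3,\qquad2\cdot6^k(2k)^q\exp(-A\theta\rho^k)\le2^{-k-2}.$$

Starting from $\psi_0=0$, we construct polynomials $\psi_k$ of the above form and numbers $t_k$ such that $|t_k|\ge e_k$ and $F_{\psi_k}(x_j)=t_j^q$ for all $j\le k$.

The earlier answers determine $x_k$. Let $Q(t)=\prod_{j<k}(1-t/t_j)$, and let $T$ be the Taylor polynomial of $1/Q$ at $0$ of degree $q-1$. Then $QT=1+O(t^q)$, and $QT$ vanishes at $t_1,\dots,t_{k-1}$. The coefficient of $t^i$ in $1/Q$ has absolute value at most $(k/e_{k-1})^i$. Hence

$$\|Q\|\le\prod_{j<k}\frac3{e_j}\le6^k\exp\Big(\frac{A\rho^k}{q(\rho-1)}\Big),\qquad\|T\|\le\Big(\frac{2k}{e_{k-1}}\Big)^q=\frac{2(2k)^q}{\delta_{k-1}}.$$

It follows that $\delta_k\|QT\|\le2^{-k-2}$.

Set $\psi_k=\psi_{k-1}\pm\delta_kQT$, with the sign chosen so that $|x_k-\psi_k(0)|\ge\delta_k$. Then $\|\psi_k\|\le1/4$, and the earlier answers are unchanged. Moreover, $t_k:=F_{\psi_k}(x_k)^{1/q}$ satisfies $|t_k|^q\ge4\delta_k/5\ge e_k^q$. This completes the induction.

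The polynomials $\psi_k$ converge in norm to a series $\psi$ of the same form, and $F_\psi$ agrees with all the answers. Its zero $z=\psi(0)$ satisfies $|z-\psi_k(0)|\le\sum_{j>k}\delta_j\le\delta_k/2$. This proves (4.1).

Thus every deterministic method needs order $\log\log(1/\varepsilon)$ evaluations on some subanalytic problem. Since $\rho>1$ was arbitrary, no deterministic method attains one fixed order greater than one per evaluation on the whole class.
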